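\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand\relu{\mathrm{relu}}
\newcommand\sig{\mathrm{sigmoid}}
\newcommand\cn{\mathrm{cn}}
\newcommand\KL{\mathrm{KL}}
\newcommand\err{\mathrm{err}}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\mC{\mathbf C}

\title{Deep Decoders Are Nearly as Concise as Convolutional Generators and Finite-Precision Hourglass Networks with Thin Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep decoder of Heckel and Hand is what remains of the deep image prior once the encoder, the skip connections, the full-resolution noise input, and the learned spatial filters are removed. We bound what these removals cost in representing images. Consider an hourglass network with $N$ parameters, fixed filter size, $s$ skip channels per scale, and $b$-bit arithmetic. For every $n$-pixel image, with high probability over the noise input, a deep decoder with $Ns^2b^2\,\mathrm{poly}(\log n,1/\gamma)$ parameters comes within a factor $1+\gamma$ of the best squared error of the hourglass. Generators without an encoder can be simulated exactly. With bilinear upsampling, $O(p^2k)$ channels replace $k$ channels with learned $p\times p$ filters, at every depth, and this order is optimal at large depth. Among local periodic interpolation rules, such a simulation exists if and only if the rule does not duplicate pixels. The results concern the existence of weights and do not address optimization.
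\end{abstract}

\section{Introduction}

An untrained neural network models an image by the weights that generate it. The best known example is the deep image prior~\cite{UVL}. It feeds noise at full resolution to a convolutional encoder, passes a few channels at each scale through skip connections, and forms the image with a convolutional decoder. Heckel and Hand~\cite{HH} proposed a far simpler model. Their deep decoder has no encoder and no learned filters, and its pixels interact only through a fixed upsampling rule. It nevertheless represents natural images with few parameters.

This finding suggests that the omitted components are not needed for concise representation. The evidence so far is experimental, and there are reasons to doubt the suggestion. A learned filter moves information between pixels in ways that fixed interpolation does not. An encoder computes across the whole image. Moreover, the weights are fitted after the noise input is drawn, so the noise can serve as a random codebook that is much larger than the network. Any of these might make some images far cheaper to represent.

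We prove that the possible gain is small, for every image. Our contributions are the following.

\begin{itemize}
\item \emph{The encoder and the noise input can be removed.} Take an hourglass network with fixed filter size, a bounded number of skip channels, and polylogarithmic precision. On any fixed image, with high probability over the noise, a deep decoder with polylogarithmically more parameters matches its best error up to a factor $1+\gamma$, for any fixed $\gamma>0$. The decoder needs no additional layers, and there is no additive error term (Theorem~\ref{thm:hourglass}).
\item \emph{Learned filters can be removed exactly.} Every output of a convolutional generator with $k$ channels and $p\times p$ filters is an output of a bilinear deep decoder of the same depth with $O(p^2k)$ channels (Theorem~\ref{thm:conv}). For sufficiently deep generators, order $p^2k$ is necessary (Theorem~\ref{thm:lower}).
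\item \emph{One property of the upsampling rule decides whether this works.} Among the periodic interpolation rules of Section~\ref{sec:nets}, both simulations hold for every rule that does not duplicate pixels. For the other rules, no number of channels suffices (Proposition~\ref{prop:dup}).
\end{itemize}

Section~\ref{sec:main} states the main result, and Section~\ref{sec:nets} defines the networks. Section~\ref{sec:conv} treats filters and upsampling. Section~\ref{sec:related} covers related work, and Section~\ref{sec:why} explains the ideas and their limits. The appendix contains the proofs.

\section{Concise image representations without an encoder}\label{sec:main}

Write $G_K(\mC)\in\R^n$ for the output of a deep decoder with $K$ channels and weights $\mC$. Write $H_\theta(Z)\in\R^n$ for the output of an hourglass network with parameters $\theta$ and i.i.d.\ noise input $Z$. Both have $d\le\log_4 n$ upsampling stages. The next section gives the definitions, including that of an admissible upsampling rule, of which bilinear upsampling is an example. Constants in this section depend only on the rule, the size of the coarsest grid, the number of layers per stage, and the filter size.

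\begin{theorem}\label{thm:hourglass}
Consider a $b$-bit hourglass model with $N$ parameters and $s$ skip channels. Let $0<\gamma\le1$, and consider a deep decoder with an admissible upsampling rule and
\[
K\ge C\,(d/\gamma)^5\,b\,s\sqrt N .
\]
For every image $x\in\R^n$ there are weights $\mC$ such that, with probability at least $1-2^{-N}$ over $Z$,
\[
\|G_K(\mC)-x\|_2^2\le(1+\gamma)\min_\theta\|H_\theta(Z)-x\|_2^2 .
\]
\end{theorem}

At the smallest such width, the decoder has $O(dK^2)=O(d^{11}\gamma^{-10}b^2s^2N)$ parameters. The default architecture of the deep image prior has $s=4$. For bounded $s$ and polylogarithmic $b$, any approximation rate that hourglass networks attain on any class of images is thus attained by deep decoders, up to logarithmic factors in the number of parameters. For wide skip connections the bound is at worst quadratic in $N$, since $s^2\le N$.

The minimum over $\theta$ is taken after $Z$ is drawn, as it is when a deep image prior is fitted. The image, on the other hand, must be fixed before $Z$, because a tiny hourglass can copy its own noise to the output.

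Finite precision can be traded for a bound on the weights.

\begin{corollary}\label{cor:real}
Consider a ReLU hourglass network with $N$ real weights and biases of magnitude at most $\Lambda\ge2$, with $k$ channels, $s$ skip channels, and i.i.d.\ noise vectors in $[0,1]^k$. Let $0<\delta<1$, and take the decoder of Theorem~\ref{thm:hourglass} with $b=C(d\log(k\Lambda)+\log(1/\delta))$. For every $x$ there are weights $\mC$ such that, with probability at least $1-2^{-N}$,
\[
\|G_K(\mC)-x\|_2\le(1+\gamma)\inf_\theta\|H_\theta(Z)-x\|_2+\delta .
\]
\end{corollary}

\section{The networks}\label{sec:nets}

Fix an even number $L$ and let $d\ge2$. Level $j\in\{0,\dots,d\}$ is the grid $\Omega_j=\{0,\dots,2^jL-1\}^2$. It has $n_j$ nodes, and the $n=n_d$ nodes of the last level are the pixels. A node $u$ of level $j\ge1$ can be written as $u=2v+a$, with \emph{parent} $v=\pi u\in\Omega_{j-1}$ and \emph{digit} $a\in\{0,1\}^2$. Distances $|\cdot|$ on a grid are in the maximum norm. Each network passes from one level to the next by a \emph{stage} of $\ell$ layers, the first of which upsamples. We always compare networks with the same $L$, $d$, and $\ell$. Images are grayscale.

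\subsection{The deep decoder}

The input is a fixed matrix $B_0\in\R^{n_0\times K}$ of rank $n_0$. A matrix with independent uniform entries almost surely has this rank once $K\ge n_0$. The first layer of a stage is
\[
B\mapsto\cn(\relu(UB\mC_i)),\qquad \mC_i\in\R^{K\times K},
\]
where $U$ upsamples each channel. The remaining layers omit $U$, and the output is $\sig(B_d\mathbf c)$. The normalization $\cn$ standardizes each channel and then applies a learned scale and shift. Our constructions choose these so that $\cn$ changes nothing. The network of~\cite{HH} has $\ell=1$ and one extra final layer without upsampling. All our results hold with or without that layer: it can be set to the identity, and it affects only the constants in the lower bound.

\emph{Standard bilinear upsampling} applies, along each axis,
\[
(Uf)(2v)=\tfrac34f(v)+\tfrac14f(v-1),\qquad (Uf)(2v+1)=\tfrac34f(v)+\tfrac14f(v+1),
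\]
with indices clamped to the grid. A \emph{periodic interpolation rule} has the form
\[
(Uf)(u)=\sum_{v\in\Z^2}\varphi(u-2v)f(v),
\]
with $f$ extended periodically. We require that for each $u$ the weights sum to one, the weight of $\pi u$ is nonzero, and the weights vanish for $|v-\pi u|>\rho$, where $4\rho<L$. Such a rule \emph{duplicates} if $\varphi(u-2\,\cdot)=\varphi(u'-2\,\cdot)$ for some $u\ne u'$ in $\Z^2$. A rule is \emph{admissible} if it is standard bilinear upsampling or a periodic interpolation rule that does not duplicate.

\subsection{Convolutional generators}

A convolutional generator has $k$ channels and an arbitrary, possibly learned, input $B_0$. The first layer of a stage is the transposed convolution
\[
B\mapsto\relu(W*B^\uparrow+\beta),
\]
where $B^\uparrow(2v)=B(v)$ and $B^\uparrow$ is zero elsewhere. The remaining layers are $B\mapsto\relu(W*B+\beta)$, and the output is $\sig(B_d\mathbf c)$. The filters $W$ have size $p\times p$ with $p\ge3$ odd, and we pad with zeros. Put $r=\ell(p-1)/2$.

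Normalization layers can be absorbed into the weights, a leaky ReLU is a combination of two ReLUs, and a fixed interpolation kernel can be absorbed into a larger filter. Appendix~\ref{app:patch} comments on other boundary conventions.

\subsection{Hourglass networks}

The input consists of i.i.d.\ variables $Z(u)$, $u\in\Omega_d$. The encoder and the skip connections compute
\[
E_d=Z,\qquad E_j(v)=\mathrm{enc}_j\big((E_{j+1}(2v+\delta))_{|\delta|\le r}\big),\qquad F_j(v)=\mathrm{skip}_j(E_j(v))\in\R^s,
\]
where $1\le s\le k$ and arguments outside the grid are marked as missing. The decoder is a convolutional generator whose stage $j$ appends the channels $F_j$ to $B^\uparrow$ before its first convolution. We count the decoder input $B_0$ among the parameters. Since the parameters may depend on $Z$, this includes the case where $B_0$ is the output of the encoder.

A \emph{$b$-bit hourglass model with $N$ parameters}, where $b\ge1$ and $N\ge k^2$, is a family of at most $2^{bN}$ such networks in which each $E_j(v)$ takes at most $2^{bk}$ values and each $F_j(v)$ at most $2^{bs}$ values. Nothing else is assumed about the maps $\mathrm{enc}_j$ and $\mathrm{skip}_j$. In a \emph{ReLU hourglass network}, these maps are instead real-valued ReLU networks with $O(1)$ layers of $O(k)$ units, and any normalization is absorbed into the weights.

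\section{What are convolutions worth?}\label{sec:conv}

Constants in this section depend only on $L$, $\ell$, and the upsampling rule. In particular, they do not depend on $p$.

\subsection{Filters can be exchanged for channels}

\begin{theorem}\label{thm:conv}
Every output of a convolutional generator with $k$ channels and $p\times p$ filters is exactly an output of the deep decoder with any admissible rule and $K\ge Cp^2k$ channels. For standard bilinear upsampling and $\ell=1$, it suffices that
\[
K\ge\max\{n_0,\;200\,(p^2(k+1)+3)\}.
\]
\end{theorem}

The weights here are arbitrary real numbers. For a fixed filter size, the number of parameters grows by a constant factor that is independent of the width, the depth, and the resolution. For general $p$ the factor is $O(p^2)$, and this order cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\ell=1$, $k\ge6$, and $d\ge Cp^2\log(pk)$, and fix an admissible rule. Among the outputs of the convolutional generator with $k$ channels and $p\times p$ filters, there are images $x$ and $x'$ such that
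\begin{enumerate}
\item[(i)] $G_K(\mC)=x$ requires $K\ge c\,p^2k$;
\item[(ii)] $\|G_K(\mC)-x'\|_2^2\le c\,n$ requires $K\ge c\,p^2k/\log^2(pk)$.
\end{enumerate}
\end{theorem}

These images are mosaics of periodic textures. Heckel and Hand observed that, on natural images, pixelwise layers do slightly better than $3\times3$ filters at an equal number of parameters. Theorem~\ref{thm:lower} shows that this advantage does not extend to all images and all filter sizes.

\subsection{Which upsampling rules suffice}

\begin{proposition}\label{prop:dup}
If a periodic interpolation rule duplicates, then a convolutional generator with $k=1$ and $p=3$ has an output $x$ with $\|G_K(\mC)-x\|_2^2\ge n/200$ for all $K$ and $\mC$.
\end{proposition}

Together with Theorem~\ref{thm:conv}, this classifies the periodic interpolation rules. Nearest neighbor upsampling duplicates, and its failure was noted in~\cite{HH}. The linear rule and the asymmetric convex rule compared in that paper do not duplicate, so both simulations hold for each of them. The fractal artifacts reported there for the convex rule are therefore not forced by its range, once the width may grow by a constant factor.

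\section{Related work}\label{sec:related}

The closest work is by Heckel and Hand~\cite{HH} and Heckel~\cite{H19}. The latter compares fixed and learned filters experimentally, and proves that one-dimensional piecewise linear signals have representations with few nonzero weights. Liu et al.~\cite{Liu} give experimental evidence that upsampling drives the deep image prior and that its skip connections may be dispensable. Trained generators without learned spatial filters also perform well~\cite{CIPS,Karras}. Karras et al.~\cite{Karras} point out that upsampling leaks pixel coordinates, an effect that our Lemma~\ref{lem:dd} exploits exactly. Heckel and Soltanolkotabi~\cite{HS} analyze gradient descent on wide two-layer generators, and~\cite{Survey} surveys the theory of untrained networks. We know of no earlier theorem that simulates convolutional generators or hourglass networks by deep decoders of comparable size.

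Several ingredients are classical. Tracking a patch through the scales by maps indexed by digits is, in the linear case, the matrix product description of subdivision~\cite{DL}. It also resembles the collaring of substitution tilings~\cite{AP}. Linear networks on the quadtree correspond to the weighted automata of Culik and Kari~\cite{CK}. That two layers of width $O(\sqrt T)$ can store $T$ numbers is well known; see~\cite{YSJ}. The proof of Theorem~\ref{thm:hourglass} relies on Marton's coupling~\cite{Marton}. The principle that randomness can be reused behind a communication bottleneck comes from pseudorandomness~\cite{INW}, and our last step adapts Adleman's majority argument~\cite{Adleman}. The counting in Theorem~\ref{thm:lower}(ii) follows~\cite{BMM}.

\section{Discussion of why the simulations work}\label{sec:why}

\subsection{Upsampling provides an address}

If each node stores a small patch of a convolutional generator's activations, then a child can compute its own patch from its parent's patch and its digit. No communication between neighbors is needed. A deep decoder seems to lack both inputs, because interpolation blends the parent with its neighbors and the weights do not depend on the digit. Both can be recovered. We color the grid periodically and let each color use its own channels, so that interpolation never mixes two states. The interpolated color indicators then reveal the digit, provided the rule does not duplicate.

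\subsection{An encoder carries little information}

The encoder runs from fine to coarse, so a decoder cannot evaluate it. However, a pixel only sees the skip features along its own path in the quadtree. It is enough to sample those features with approximately the right law for each path, even if different paths are mutually inconsistent.

Two information bounds make this possible. First, choosing $\theta$ reveals only $O(bN)$ bits about the noise, so few nodes at each level are noticeably affected. Second, the noise below a node influences coarser levels through only $O(bk)$ bits. Given these bits, the noise below most descendants is nearly fresh, and we can replace it by a sample from a small shared library. The result is a finite automaton, which a deep decoder can run. A median of logarithmically many independent copies controls the error at all pixels at once.

\subsection{What remains open}

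The constants and logarithmic powers are large, so the bounds describe scaling and are not informative at the sizes used in experiments. They do not say whether gradient descent finds the weights, or whether early stopping acts alike in the two models. We also do not know whether the factor $s^2$ in the parameter count, or the dependence on precision, is necessary.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:conv} and Proposition~\ref{prop:dup}}

A \emph{tree network} of width $m$ assigns an arbitrary state $h(v)$ to each node of level $0$, and then sets
\[
h(2v+a)=A_\ell\,\relu\big(A_{\ell-1}\cdots\relu(A_0h(v))\cdots\big).
\]
The matrices have at most $m$ rows and columns, and depend only on the level and the digit $a$. The output at a pixel $u$ is the sigmoid of the \emph{logit} $\mathbf c^\top h(u)$.

A step maps the zero state to zero. A state coordinate equal to one provides biases. Signed numbers pass through a layer as $\relu(z)-\relu(-z)$, and a step with one hidden layer can be padded to $\ell$ layers. In each construction below the relevant quantities take finitely many values, and $M$ denotes a sufficiently large number.

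We use one identity repeatedly. If $|z|\le M/2$, and $g=0$ or $|g|\ge1$, then
\begin{equation}\label{eq:gate}
\relu(z+Mg)-\relu(z+Mg-M/2)=\relu(z)\one[g=0]+\tfrac M2\one[g\ge1].
\end{equation}
Subtracting the same expression with $z=0$ shows that one layer can compute $\relu(z)\one[g=0]$.

Theorem~\ref{thm:conv} follows by combining the next two lemmas.

\begin{lemma}\label{lem:dd}
For each admissible rule there is a constant $T_U$ such that the output of any tree network of width $m$ is an output of the deep decoder with $K\ge\max\{n_0,2T_U(m+2)\}$. For standard bilinear upsampling, $T_U=100$.
\end{lemma}

For an hourglass network, the \emph{label} of a node $u$ of level $j\ge1$ is $e(u)=(F_j(u+\delta))_{|\delta|\le2r}$, with zeros outside the grid.

\begin{lemma}\label{lem:patch}
The output of a convolutional generator is the output of a tree network of width $(4r-p+2)^2(k+1)+1$. The same holds for a member of a $b$-bit hourglass model if the step to $u$ may add a linear function of $e(u)$ to $A_0h(\pi u)$. This function depends only on the level and the digit, and none of the matrices depends on $Z$.
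\end{lemma}

\subsection{Proof of Lemma~\ref{lem:dd}}

Color each node by its coordinates modulo $4$ for standard bilinear upsampling, and modulo $L$ for a periodic rule. Let $\one_c$ be the indicator of color $c$. The nodes in the support of a row of $U$ have distinct colors. Call $((U\one_c)(u))_c$ the \emph{signature} of $u$. We first show that there are at most $T_U$ signatures per level, and that a signature determines the digit of $u$ and the colors of $\pi u$ and $u$.

Consider bilinear upsampling along one axis. The color with weight $3/4$ is that of the parent, and the color with weight $1/4$ gives the digit. The first endpoint puts weight one on color $0$, and the last puts weight one on an odd color. There are thus at most ten signatures, each determining $u$ modulo $8$. In two dimensions, a signature is a product of two probability vectors and determines both factors.

Now consider a periodic rule, and suppose that $u$ and $u'$ have equal signatures. Then a bijection $v\mapsto v'$ between the supports of their rows preserves weights and colors. Both supports have diameter at most $2\rho$. Two displacements $v'-v$ therefore differ by at most $4\rho<L$. They lie in $L\Z^2$, so they all equal one vector $w\in L\Z^2$. Hence $u'$ and $u+2w$ have the same row, and $u'=u+2w$ because the rule does not duplicate. Signatures thus correspond to residues modulo $2L$, and $T_U=4L^2$.

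We maintain the following invariant: at each level, the span of the decoder's channels contains $\one_c$ and all coordinates of $h\one_c$, for every color $c$. It holds at level $0$ because $B_0$ has rank $n_0$.

Suppose that it holds at one level. The first layer of the next stage can use $Uf$ as a preactivation, for any $f$ in the span. This includes constants and all affine functions of the signature. Fix a signature $\tau$, with parent color $c$ and digit $a$. Choose an affine function $g_\tau$ of the signature that vanishes at $\tau$ and has magnitude at least one at the other signatures. With the matrices for digit $a$, put
\[
z_\tau=\tau_c^{-1}A_0\,U(h\one_c).
\]
At nodes $u$ with signature $\tau$ we have $z_\tau(u)=A_0h(\pi u)$, since the parent is the only node of color $c$ in the row.

Create the two units on the left of~\eqref{eq:gate}, with $g=g_\tau$, for each coordinate of $z_\tau$ and for $z=0$ and $z=1$. These $2(m+2)$ channels span the indicator $\one_\tau$ and the coordinates of $\relu(A_0h(\pi u))\one_\tau$. The remaining layers of the stage apply $A_1,\dots,A_{\ell-1}$ to this vector and copy $\one_\tau$. Since zero is mapped to zero, the resulting span contains $h\one_\tau$. Summing over the signatures with a given color of $u$ restores the invariant. At level $d$, the span contains the logit. \qed

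\subsection{Proof of Lemma~\ref{lem:patch}}\label{app:patch}

For $v\in\Omega_j$, let $h(v)$ consist of a constant one and the values $B_j(v+\delta)$ and $\one[v+\delta\notin\Omega_j]$ for $|\delta|\le r$. Here $B_j$ is zero outside the grid.

Let $u=2v+a$. Every position within distance $2r$ of $u$ has its parent within distance $r$ of $v$. On this window, $B_j^\uparrow$ and the indicator of lying outside the grid are therefore linear functions of $h(v)$ that depend only on $a$. The skip channels on the window are $e(u)$.

Evaluate the $\ell$ convolutional layers on the window. Each reduces its radius by $(p-1)/2$, which leaves radius $r$ at the end. In each layer, copy the indicators and subtract $M$ times the indicator from the preactivations. This enforces the zero padding. The first hidden layer is the widest, and its window has side $4r-p+2$. \qed

\medskip
With reflection or replication padding, or with clamped interpolation, the step also depends on the distances from $v$ to the four sides, truncated at $4r$. There are $O(r^2)$ cases per level, and a child's case is determined by its parent's case and its digit. Keep one block of coordinates per case, equal to zero unless that case occurs. This covers these conventions at the cost of a factor $O(r^2)$ in width.

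\subsection{Proof of Proposition~\ref{prop:dup}}

Let $u\ne u'$ have the same row. A nonzero row of finite support is not invariant under a nonzero shift, so $u\not\equiv u'\pmod 2$. All operations after the last upsampling act alike on all pixels. Hence every output agrees at $u+2w$ and $u'+2w$, taken modulo the grid. These are $n/4$ disjoint pairs.

A one-channel generator can produce the constant one at level $d-1$, and then the indicator of the parity class of $u$ as its logit. Each pair contributes squared error at least $\frac12(\sig(1)-\frac12)^2>\frac1{50}$. \qed

\section{Proof of Theorem~\ref{thm:hourglass} and Corollary~\ref{cor:real}}

In this section, constants may depend on $p$.

\subsection{Two operations on tree networks}

An \emph{automaton} assigns a state from a finite set to each node. States at level $0$ are arbitrary. The state of a child is determined by the level, its digit, and its parent's state. The output at a node is determined by its level and state.

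\begin{lemma}\label{lem:automaton}
Consider an automaton with at most $T$ states per level and outputs in $\R^D$. There is a tree network of width $O(\sqrt{TD}+D)$ in which each node holds the outputs of its four children.
\end{lemma}

\begin{proof}
Encode states as pairs $(\alpha,\beta)$ of positive integers, with $\alpha\le\lceil\sqrt{TD}\rceil$ and $\beta\le\lceil\sqrt{T/D}\rceil$. At even levels, a node holds its children's outputs and one-hot vectors for $\alpha$ and $\beta$. Let $t(\alpha,\beta)\in\R^{O(D)}$ list the states and outputs of its descendants in the next three levels. For fixed $i$, the vector $t(\alpha,i)$ is linear in the first one-hot vector, and
\[
t(\alpha,\beta)=\sum_i\Big[\relu\big(t(\alpha,i)-M\one[\beta\ne i]\big)-\relu\big(-t(\alpha,i)-M\one[\beta\ne i]\big)\Big].
\]
The step to the odd level computes this list and keeps the part for the given child. The next step keeps the part for the given grandchild and converts its two integers to one-hot vectors. That takes three ReLUs per entry.
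\end{proof}

\begin{lemma}\label{lem:median}
The pixelwise median of the logits of an odd number $J$ of tree networks of width $m$ is the logit of a tree network of width $O(Jm+J^2)$.
\end{lemma}

\begin{proof}
Run all networks two levels ahead, so that a node of level $j\le d-2$ holds the states of its sixteen grandchildren. At level $d-2$ the logits are available, and two steps remain. The first copies the logits and computes all pairwise comparisons for each pixel, breaking ties by index. On a finite set of values, a comparison is the difference of two steep ReLUs. The ranks are linear in the comparisons. The second step uses~\eqref{eq:gate} to select the logit of middle rank.
\end{proof}

\subsection{Sampling the labels along every path}

Fix $\theta$. Let $P$ denote the law of $Z$, or of its restriction to a set of pixels. Let $Y_v$ be the list of labels on the path from level $1$ to $v$, inclusive.

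A \emph{register machine} is an automaton that controls several registers. Each register holds a list of labels, empty at level $0$. At each later node, the automaton outputs one label per register, which is appended to the list inherited from the parent. It may then \emph{commit} to one register, whose list overwrites all the others. At pixels it always commits. We write $\widetilde Y_u$ for the resulting list at a pixel $u$.

\begin{proposition}\label{prop:sample}
Let $Q$ be a law for $Z$ with $\KL(Q\|P)\le2bN$, and let $0<\eta\le1$. There is a random register machine with $O(d)$ registers and $O(d^2b^2sN/\eta^4)$ states per level such that, for every pixel $u$, the law of $\widetilde Y_u$ is within total variation distance $d\eta$ of the law of $Y_u$ under $Q$.
\end{proposition}

We use the chain rule, data processing, and Pinsker's inequality, together with two facts about a product law $P=\bigotimes_iP_i$ on a finite set and an arbitrary law $\mu$ with marginals $\mu_i$. The first is superadditivity, $\sum_i\KL(\mu_i\|P_i)\le\KL(\mu\|P)$. The second is Marton's inequality (\cite{Marton}; see~\cite[Theorem~8.2]{BLM}): there is a coupling of $X\sim\mu$ and $X'\sim P$ with
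\begin{equation}\label{eq:marton}
\sum_i\Pr(X_i\ne X_i')^2\le\tfrac12\KL(\mu\|P).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
\textbf{Step 1: a Markov property.}
For $v\in\Omega_j$, let $\mathcal N_t(v)$ be the set of pixels whose ancestor at level $j$ is within distance $t$ of $v$. Then $\mathcal N_t(u)\subseteq\mathcal N_{\lceil t/2\rceil}(\pi u)$. By induction from level $d$, the value $E_j(v)$ depends only on the noise in $\mathcal N_r(v)$. Define
\[
R_v=\mathcal N_{2r}(v),\qquad R'_v=\mathcal N_{4r}(v),\qquad O_v=(E_j(w))_{|w-v|\le3r},\qquad S_v=(Z|_{R'_v\setminus R_v},\,O_v).
\]
The following properties are immediate.
\begin{enumerate}
\item[(a)] $S_v$ and $e(v)$ are functions of the noise in $R'_v$.
\item[(b)] If $w$ is a strict descendant of $v$, then $R'_w\subseteq R_v$.
\item[(c)] Entries of $E_j$ outside $O_v$ do not depend on the noise in $R_v$.
\item[(d)] Within a level, distinct nodes that are congruent modulo $8r+1$ have disjoint sets $R'_v$. There are $\chi=(8r+1)^2$ such classes.
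\end{enumerate}

The \emph{shape} of $v$ consists of its level $j$ and the set $(\Omega_j-v)\cap[-4r,4r]^2$. There are $O(1)$ shapes per level. In coordinates relative to $v$, the functions in (a), for $v$ and for all its descendants, depend only on the shape of $v$. We identify regions of the same shape by translation.

Let $\mu_S$ be the law of $Z|_{R_v}$ under $P$ given $S_v=S$. The noise in $R'_v\setminus R_v$ is independent of that in $R_v$, and $O_v$ takes $2^{O(bk)}$ values. Hence
\begin{equation}\label{eq:message}
\E_P\,\KL(\mu_{S_v}\|P)=I\big(Z|_{R_v};O_v\,\big|\,Z|_{R'_v\setminus R_v}\big)=O(bk).
\end{equation}

Let $w$ be a strict descendant of $v$, and condition $P$ on $O_w$ and on all noise outside $R_w$. By (a), the noise in $R_w$ then has law $\mu_{S_w}$. By (c), the conditioning determines the encoder at the level of $w$ and at all coarser levels. It therefore determines $Y_w$ and, by (b), also $S_v$. This gives the following property.

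\begin{quote}
\emph{Resampling.} Let $z\sim\mu_S$ on $R_v$. Replace $z|_{R_w}$ by a fresh sample from $\mu_{S_w(z)}$. The result again has law $\mu_S$, and the labels on the path after $v$, up to and including $w$, are unchanged.
\end{quote}

\textbf{Step 2: few nodes notice the change from $P$ to $Q$.}
Put
\[
a_v=\E_Q\,\KL\big(Q(Z|_{R_v}\in\cdot\mid Y_v,S_v)\,\big\|\,\mu_{S_v}\big),\qquad a'_v=\KL(Q_{S_v}\|P_{S_v}).
\]
Fix one class from (d). Its variables $S_v$ are independent under $P$, so $\sum_va'_v\le2bN$.

Let $\mathcal F$ be generated by all $O_v$ in the class and the noise outside the union of its sets $R_v$. By (a) and (d), this conditioning constrains each $Z|_{R_v}$ separately. Under $P$, these variables are therefore conditionally independent with laws $\mu_{S_v}$. The chain rule and superadditivity give
\[
\sum_v\E_Q\,\KL\big(Q(Z|_{R_v}\in\cdot\mid\mathcal F)\,\big\|\,\mu_{S_v}\big)\le2bN .
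\]
By (c), each $(Y_v,S_v)$ is $\mathcal F$-measurable. Convexity of relative entropy now yields $\sum_va_v\le2bN$.

Call $v$ \emph{typical} if $a_v+a'_v\le\eta^2$. At most $4\chi bN/\eta^2$ nodes per level are not typical. An \emph{entry} is a typical node of level less than $d$ with no typical strict ancestor. Each level has $O(bN/\eta^2)$ nodes with no typical strict ancestor, because such a node lies at level $0$ or has a parent that is not typical.

For an entry $v$, define a law $\nu_v$ by drawing $(Y_v,S_v)$ from $Q$ and then $z\sim\mu_{S_v}$. By Pinsker's inequality, $\nu_v$ is within total variation distance $\eta$ of the law of $(Y_v,S_v,Z|_{R_v})$ under $Q$. The kernel $S\mapsto\mu_S$ maps $P_{S_v}$ to $P$, so data processing gives
\begin{equation}\label{eq:thin}
\E\,\KL\big(\nu_v(z\in\cdot\mid Y_v)\,\big\|\,P\big)\le I_{\nu_v}(Y_v;z)+a'_v=O(dbs).
\end{equation}
The last bound holds because $Y_v$ takes $2^{O(dbs)}$ values.

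\textbf{Step 3: sources and a shared library.}
Draw $Z^0\sim Q$. Independently, for every shape and every positive integer, draw a \emph{library sample} $\zeta\sim P$ on the region $R'$ of that shape.

A \emph{source} consists of the shape of a node $v$ of level less than $d$, a random \emph{key}, and a law for the noise on $R_v$ that depends on the key. Its \emph{deficit} $\Delta$ is the expected relative entropy of that law with respect to $P$. We use two kinds of source.
\begin{itemize}
\item Each entry $v$ has a source with key $Y_v(Z^0)$ and law $\nu_v(z\in\cdot\mid Y_v)$. By~\eqref{eq:thin}, $\Delta=O(dbs)$.
\item Each library sample $\zeta$ of level less than $d$ has a source with key $S(\zeta)$ and law $\mu_{S(\zeta)}$. By~\eqref{eq:message}, $\Delta=O(bk)$.
\end{itemize}

Fix a source. Classify the strict descendants $w$ of $v$ by their level and their position relative to $v$, modulo $8r+1$. The machine has one register for each of the $d\chi$ possible classes.

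For each class $c$ and each value of the key, apply~\eqref{eq:marton} to the disjoint regions $R'_w$ of that class. We obtain a coupling of a sample $z^c$ from the source with independent samples $\zeta_w\sim P$ on these regions. Let $\epsilon_w$ be the probability that $z^c|_{R'_w}\ne\zeta_w$, averaged over the key. By Jensen's inequality,
\[
\sum_{w\text{ in class }c}\epsilon_w^2\le\Delta/2 .
\]
Call $w$ \emph{sticky} if its level is less than $d$ and $\epsilon_w>\eta$. Call it \emph{active} if all nodes strictly between $v$ and $w$ are sticky. An active node that is not sticky is an \emph{exit}. These sets are deterministic, and each level has at most $4+2\chi\Delta/\eta^2$ active nodes.

Number the exits consecutively within each level, and assign to each exit the library sample with its shape and number. Now draw $z^c$ from its conditional law in the coupling, given the key and the variables $\zeta_w$ at the exits of class $c$. For those variables use the assigned library samples, and otherwise use fresh randomness. The assigned samples are distinct. They are independent of the key, which comes from $Z^0$ or from a library sample of a coarser level. Thus the key, these samples, and $z^c$ have exactly the joint law prescribed by the coupling.

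\textbf{Step 4: the machine.}
At a node with no typical strict ancestor, the state is the node itself, and all registers receive the label computed from $Z^0$. If this node is a pixel, the machine commits to any register.

Below an entry, the state consists of a source and one of its active relative positions $w$. We start with the source of the entry. Register $c$ receives the label of $w$ computed from $z^c$, which is possible by (a) and (b). Registers for which $z^c$ is undefined receive zero. At an exit, the machine commits to the class of the exit. It then continues with the source of the assigned library sample.

There are $O(dbN/\eta^2)$ entry sources, each with $O(dbs/\eta^2)$ active nodes per level. Only library numbers up to $O((k+ds)b/\eta^2)$ are assigned. Hence $O(d(k+ds)b/\eta^2)$ library sources are used, each with $O(bk/\eta^2)$ active nodes per level. Since $k^2\le N$, there are $O(d^2b^2sN/\eta^4)$ states per level.

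\textbf{Step 5: the law along a path.}
Fix a pixel $u$. If its path has no entry, then $\widetilde Y_u=Y_u(Z^0)$, and we are done. Otherwise let $v_0$ be its entry and $v_1,\dots,v_m=u$ its successive exits. These nodes and their sources are deterministic. Let $\zeta_i$ be the library sample assigned to $v_i$. Let $z_i$ be the sample drawn by the source at $v_i$ for the class of $v_{i+1}$. Then $\widetilde Y_u$ consists of $Y_{v_0}(Z^0)$ followed, for each $i$, by the labels that $z_i$ gives to the nodes after $v_i$ up to $v_{i+1}$.

The pair $(Y_{v_0}(Z^0),z_0)$ has the law given by $\nu_{v_0}$. For $1\le i<m$, the variables $Z^0,z_0,\zeta_1,\dots,z_{i-1},\zeta_i$ use no library sample at the level of $v_{i+1}$. Given these variables, $z_i$ therefore has law $\mu_{S(\zeta_i)}$. Since exits are not sticky, with probability at least $1-(d-1)\eta$ we have
\[
\zeta_i=z_{i-1}|_{R'_{v_i}}\qquad\text{for all }1\le i<m .
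\]

Compare this with the ideal process that draws each $z_i$, $i\ge1$, afresh from $\mu_{S_{v_i}(z_{i-1})}$. The two processes can be coupled so that they agree until the first failure of the displayed equality. Apply the resampling property at $v_{m-1},\dots,v_1$ in turn. It shows that the ideal process produces labels with the same law as if all labels below $v_0$ were computed from $z_0$. By Step~2, that law is within $\eta$ of the law of $Y_u$ under $Q$. The total distance is at most $d\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hourglass}}

The variable $\min_\theta\|H_\theta(Z)-x\|_2^2$ takes finitely many values. Let $\varepsilon$ be the least number such that it is at most $\varepsilon$ with probability at least $2^{-N}$. It is then at least $\varepsilon$ with probability greater than $1-2^{-N}$. So it suffices to construct a decoder with squared error at most $(1+\gamma)\varepsilon$.

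By the union bound, there is a fixed $\theta$ for which the event $A=\{\|H_\theta(Z)-x\|_2^2\le\varepsilon\}$ has probability at least $2^{-N-bN}$. Let $Q=P(\cdot\mid A)$ and $\sigma_u^2=\E_Q(H_\theta(Z)_u-x_u)^2$. Then
\[
\KL(Q\|P)\le2bN,\qquad\sum_u\sigma_u^2\le\varepsilon .
\]
Put $\xi=\gamma/100$, and apply Proposition~\ref{prop:sample} with $\eta=\xi^2/d$.

\paragraph{From the machine to a network.}
Lemma~\ref{lem:automaton} supplies the machine's labels and a one-hot code of its commit instruction. Together they have dimension $O(ds)$. In place of each register's list, we store the state of Lemma~\ref{lem:patch} that this list produces.

For each register, run two copies of the step of that lemma. The first is enabled if there is no commit, and the second if the machine commits to this register. A copy is disabled by subtracting $M$ from all its first preactivations, which makes its output zero. The new state of a register is the output of its own first copy plus the outputs of all second copies. We obtain a random tree network of width
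\[
m=O\Big(dk+\sqrt{ds\cdot d^2b^2sN/\eta^4}\Big)=O\big(d^{7/2}\gamma^{-4}bs\sqrt N\big).
\]
The logit at a pixel is a fixed function of the list of labels. Its law is therefore within total variation distance $\xi^2$ of the law of the hourglass logit under $Q$.

\paragraph{Controlling all pixels.}
Let $\err_u(t)=(\sig(t)-x_u)^2$. Its sublevel sets are intervals. Take independent copies of the network, with logits $X^0_u,X^1_u,\dots,X^J_u$, where $J=\lceil C\xi^{-1}\log n\rceil$. Put $i=\lceil4\xi J\rceil\le5\xi J$.

By Markov's inequality, a given copy has $\err_u>\sigma_u^2/\xi$ with probability at most $2\xi$, and $\err_u\le4\sigma_u^2$ with probability at least $1/2$. This also holds if $\sigma_u=0$. Let $\mathcal E$ be the event that, for every pixel $u$,
\begin{itemize}
\item fewer than $i$ of $X_u^1,\dots,X_u^J$ have $\err_u>\sigma_u^2/\xi$, and
\item at least $2i$ of them have $\err_u\le4\sigma_u^2$.
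\end{itemize}
Chernoff's bound and a union bound over the pixels give $\Pr(\mathcal E)\ge1/2$.

Let $I_u$ be the interval from the $i$-th smallest to the $i$-th largest of $X_u^1,\dots,X_u^J$. On $\mathcal E$, we have $\err_u\le\sigma_u^2/\xi$ throughout $I_u$, and $\err_u\le4\sigma_u^2$ at some point of $I_u$. Let $\widehat X_u$ be the point of $I_u$ nearest to $X_u^0$.

For a fixed $u$, couple $X_u^0$ with a variable $\bar X_u$ that has the law of the hourglass logit under $Q$. Do this independently of the other copies and with $\Pr(X_u^0\ne\bar X_u)\le\xi^2$. The point $\widehat X_u$ lies between $X_u^0$ and every point of $I_u$. Hence, on $\mathcal E$,
\[
\err_u(\widehat X_u)\le\err_u(\bar X_u)+\frac{\sigma_u^2}{\xi}\,\one[X_u^0\ne\bar X_u]+4\sigma_u^2\,\one[X_u^0\notin I_u].
\]
By exchangeability, $\Pr(X_u^0\notin I_u)\le2i/(J+1)\le10\xi$. Given $\mathcal E$, this probability is at most $20\xi$. The first two terms are independent of $\mathcal E$, so
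\[
\E\Big[\sum_u\err_u(\widehat X_u)\,\Big|\,\mathcal E\Big]\le(1+81\xi)\sum_u\sigma_u^2\le(1+\gamma)\varepsilon .
\]
Fix a realization of the copies whose total error is at most this bound.

Finally, $\widehat X_u$ is the median of $X_u^1,\dots,X_u^J$ together with $J-2i+1$ repetitions of $X_u^0$. By Lemmas~\ref{lem:median} and~\ref{lem:dd}, a deep decoder of width
\[
O(Jm+J^2)=O\big(d^{9/2}\gamma^{-5}bs\sqrt N\big)
\]
outputs $\sig(\widehat X)$. \qed

\subsection{Proof of Corollary~\ref{cor:real}}

The network has $O(d)$ layers with fan-in $O(k)$, so all activations are bounded by $\Gamma=(k\Lambda)^{O(d)}$. Round the parameters, the decoder input, the noise, and all values $E_j(v)$ and $F_j(v)$ toward zero, to multiples of a small number $\kappa$. A layer turns an error $\epsilon$ in the maximum norm into an error $O(k\Lambda\epsilon+k\Gamma\kappa)$. Each output pixel therefore changes by at most $(k\Lambda)^{O(d)}\kappa$, uniformly in $\theta$ and $Z$.

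Choose $\kappa$ so that this is $\delta/(2\sqrt n)$. The rounded networks form a $b$-bit hourglass model with the stated $b$. Theorem~\ref{thm:hourglass} and the triangle inequality give the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Here $r=(p-1)/2$. Let $q$ be the largest odd integer with $q\le r$. Let $k'=4^\sigma$ be the largest power of four with $3k'+3\le k$. Put
\[
\omega=q2^\sigma,\qquad t=\lceil\log_2\omega\rceil+1,
\]
so that $\omega^2=\Theta(p^2k)$ and $t=O(\log(pk))$. Let $\alpha$ be the first level with $J:=n_\alpha\ge t\omega^2$. Then $J=O(t\omega^2)$. A \emph{region} is the square of pixels below a node of level $\alpha$, and its \emph{center} is the concentric square of half the side.

\begin{lemma}\label{lem:mosaic}
For any tiles $X_0,\dots,X_{J-1}\in\R^{\omega\times\omega}$, the generator has weights whose logits equal the periodic extension of $X_\lambda$ on the center of region $\lambda$, for every $\lambda$.
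\end{lemma}

\begin{proof}
The operator
\[
(\mathcal Tf)(u)=\sum_{a\in\{0,1\}^2}f^\uparrow(u-qa)
\]
is a transposed convolution of the allowed size. Since $q$ is odd, it reads a single value $f(v)$, where $2v\equiv u\pmod q$. It therefore acts bijectively on the $q$-periodic patterns on $\Z^2$. It also preserves the comb $\kappa(v)=\one[v\in q\Z^2]$, and this holds on the zero-padded grids as well.

We maintain three control channels: the constant one, the comb $\kappa$, and an index $\lambda$. At level $0$, the index enumerates the nodes from zero. Up to level $\alpha$, set $\lambda(2v+a)=4\lambda(v)+a_1+2a_2$. Afterwards set $\lambda(2v+a)=\lambda(v)$. Thus $\lambda$ numbers the regions from $0$ to $J-1$. All other channels are zero up to level $\alpha+\beta$, where $\beta=\lceil\log_2(4r)\rceil$.

In the following stages, $k'$ channels compute the functions
\[
f_i=\relu\big(\lambda+1-i-J(1-\kappa)\big)=\kappa\,\relu(\lambda+1-i),\qquad i=0,\dots,J-1,
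\]
in batches of $k'$ per stage. Another $2k'$ channels hold the positive and negative parts of an $\R^{k'}$-valued accumulator $A$. It is updated by
\[
A\leftarrow\mathcal TA+\sum_{i\text{ in the latest batch}}W_i*f_i^\uparrow .
\]
The last $\sigma$ stages rearrange the $4^\sigma$ coordinates of $A$ into blocks of $2^\sigma\times2^\sigma$ pixels, using filter taps in $\{0,1\}^2$. The construction needs $\alpha+\beta+\lceil J/k'\rceil+1+\sigma=O(p^2\log(pk))$ stages. Any spare stages apply $\mathcal T$ to the accumulator before the rearrangement.

By the proof of Lemma~\ref{lem:patch}, the output below a node of level $\alpha+\beta$ depends only on the channels within distance $r$ of that node. On the center of a region, we may therefore compute as if the grid were $\Z^2$ and $\lambda$ were constant. The comb $\kappa^\uparrow$ has period $2q\le p$, so $W_i*\kappa^\uparrow$ can be any $q$-periodic pattern. Since $\mathcal T$ is bijective on such patterns, the logits are the periodic extension of
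\[
\sum_i\relu(\lambda+1-i)\,X'_i,
\]
where the $X'_i\in\R^{\omega\times\omega}$ are arbitrary. The matrix $(\relu(\lambda+1-i))_{\lambda,i}$ is triangular with unit diagonal, so any tiles $X_\lambda$ can be obtained.
\end{proof}

Choose one full copy of the tile in each center, and call these the \emph{windows}. By the assumption on $d$, the receptive fields of the windows over the last $t$ stages stay away from the image boundary. In a deep decoder, each window depends on $O(1)$ nodes of level $d-t$. Treat every normalization as a channelwise affine map with free coefficients, which can only enlarge the range. The $J\omega^2$ logits in the windows are then a locally Lipschitz function of
\[
V=\Theta(JK+tK^2)
\]
real variables. These are the channel values at those nodes and the weights of the remaining layers. The function depends only on the positions of the windows modulo $2^t$.

\paragraph{Part (i).}
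If $K\le c\omega^2$ for a small enough $c$, then $V<J\omega^2$, because $J\ge t\omega^2$. For fixed windows, the range of the function therefore has measure zero. Choose tiles outside this range for all such $K$, and apply Lemma~\ref{lem:mosaic}.

\paragraph{Part (ii).}
Suppose that $K\le c\omega^2/t^2$. Since channels can be left unused, it is enough to treat the largest such $K$. Then $V=O(cJ\omega^2/t^2)$.

By Warren's bound, $m$ polynomials of degree at most $\Delta$ in $V$ variables have at most $(8e\Delta m)^V$ sign patterns; see~\cite{GJ}. Each of the $O(t)$ layers has $O(JK4^t)=e^{O(t)}$ relevant preactivations. Once the signs in the earlier layers are fixed, these are polynomials of degree $O(t)$. Multiplying over the layers, and over the $4^{tJ}$ positions of the windows modulo $2^t$, shows that the logits have at most
\[
e^{O(t^2V)}\le e^{J\omega^2/16}
\]
sign patterns, for small enough $c$. Here we count a zero logit as negative.

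Draw the entries of the tiles independently and uniformly from $\{-1,1\}$. By Hoeffding's inequality, they differ from a given sign pattern in at most $J\omega^2/4$ places with probability at most $e^{-J\omega^2/8}$. Hence there are tiles for which every decoder has the wrong sign on at least a quarter of the pixels in every choice of windows.

Given a decoder, choose in each center the copy of the tile with the fewest wrong signs. It follows that at least a quarter of the pixels in all full copies have the wrong sign. These copies cover a constant fraction of the image, and each wrong sign contributes squared error at least $(\sig(1)-\frac12)^2$. This proves (ii). \qed

\end{document}
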